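# Condition Number Thresholds for Global Optimality in Incoherence-Constrained Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the local minima of factorized low-rank matrix recovery under hard row-norm constraints, for losses that are restricted $\mu$-strongly convex and $L$-smooth. The existing guarantee, due to Zhang, Wang, Yu and Gu (2018), requires $L/\mu<18/17$. We prove that $L/\mu<3/2$ suffices with no additional assumption, and that spurious local minima can occur at $L/\mu=2.1$. When the rows of the true factors use at most a fraction $\tau$ of the constraint radius, we determine the threshold as $\tau\to0$: it equals
$$3-(36/5)^{1/3}\tau^{4/3}+O(\tau^{5/3})$$
for every rank. Hence the sharp unconstrained threshold $3$ fails for every $\tau>0$, while any condition number below $3$ becomes admissible once the radius is enlarged by a constant factor.

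## 1. Introduction

Low-rank matrix recovery seeks a rank-$r$ matrix $X^*\in\mathbb R^{d_1\times d_2}$ by minimizing a sample loss $\mathcal F_n$. Large instances are usually solved over factors $X=UV^\top$. Many losses are well conditioned only on matrices with small entries, so the rows of the factors are often constrained. With $Z=[U;V]\in\mathbb R^{(d_1+d_2)\times r}$, this gives
$$\min_{\|Z\|_{2,\infty}\le\alpha}\ \mathcal G(Z)=\mathcal F_n(UV^\top)+\frac\gamma4\|U^\top U-V^\top V\|_F^2.\tag{1.1}$$

Theorem 3.8 of Zhang et al. (2018) states that all local minima of (1.1) are close to $X^*$ if the restricted condition number $L/\mu$ is below $18/17$. Without constraints, the sharp threshold is now known to be $3$ (Zhang, 2021; McRae & Zhang, 2026). Those results do not transfer to (1.1). Active constraints can block the directions of negative curvature, and their multipliers can unbalance the factors. This paper quantifies the resulting loss.

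### 1.1. Contributions

- Under the hypotheses of Zhang et al. (2018), we raise $18/17$ to $3/2$, enlarge the range of $\gamma$, and make the error constant explicit.
- If the true factors have row norms at most $\tau\alpha$, we prove recovery up to $3-(36/5)^{1/3}\tau^{4/3}-O(\tau^{5/3})$. The bound is independent of the rank, the dimensions and the spectrum of $X^*$.
- We construct spurious local minima showing that the constant $3$, the exponent $4/3$ and the coefficient $(36/5)^{1/3}$ are all optimal.

### 1.2. Related Work

Ge et al. (2016; 2017) enforce incoherence through a smooth penalty, and Zhu et al. (2017) treat general losses without constraints. Zhang (2021) found the sharp threshold for positive semidefinite matrix sensing. McRae & Zhang (2026) extended it to asymmetric factors, general losses and nuclear-norm regularization. McRae (2026) weakened the upper isometry assumption for least squares. None of these results covers hard row constraints. Such constraints need separate study, since nonnegativity constraints create spurious minima at condition numbers arbitrarily close to one (Zhang, 2025).

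The closest work is Zhang et al. (2018), whose formulation and Lagrangian viewpoint we adopt. We also borrow the symmetric lifting of Tu et al. (2016) and Ge et al. (2017). From Zhang (2021) we take the splitting of the error along the range of $Z$, the use of its least singular vector, and the type of estimate in Lemma A.2(c). Projecting test directions onto the constraints is standard in synchronization (McRae & Boumal, 2024). Our new step is a leverage-weighted projection, followed by opposite rotations of $U$ and $V$. Its cost is controlled by the feasibility of the true factors.

### 1.3. Organization and Notation

Section 2 describes the setting, Section 3 states the results, and Section 4 gives examples. Section 5 concludes, and the main proofs are in the appendices.

We write $d=d_1+d_2$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $\|\cdot\|_{2,\infty}$ the largest row norm. Constants in $O(\cdot)$ are absolute.

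## 2. Low-Rank Matrix Recovery with Row Constraints

Let $X^*=U^*V^{*\top}$ with $U^{*\top}U^*=V^{*\top}V^*$, and put $Z^*=[U^*;V^*]$. We assume
$$\|Z^*\|_{2,\infty}\le\tau\alpha\qquad\text{for some }\tau\in(0,1].\tag{2.1}$$
The case $\tau=1$ only says that $Z^*$ is feasible, as in Zhang et al. (2018). Local minima are always relative to the feasible set.

## 3. Results for General Losses

We impose the following conditions on the differentiable loss $\mathcal F_n$.

**Condition 3.1 (Restricted Strong Convexity and Smoothness).** There are $L\ge\mu>0$ such that, for all $X,X'$ of rank at most $3r$,
$$\frac\mu2\|X'-X\|^2\le\mathcal F_n(X')-\mathcal F_n(X)-\langle\nabla\mathcal F_n(X),X'-X\rangle\le\frac L2\|X'-X\|^2.$$

**Condition 3.2.** $\|\nabla\mathcal F_n(X^*)\|_2\le\epsilon_n$.

Our results are deterministic. For a random loss, they hold on the event that these conditions hold. Put $c_*=(36/5)^{1/3}$.

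**Theorem 3.3.** There is an absolute constant $C_0>0$ with the following property. Let
$$\kappa_0=\max\{3/2,\ 3-c_*\tau^{4/3}-C_0\tau^{5/3}\}.$$
Assume (2.1), Conditions 3.1 and 3.2, and $L/\mu<\kappa_0$. If $L/(1+\kappa_0)<\gamma<\kappa_0\mu/(1+\kappa_0)$, then every local minimum of (1.1) satisfies
$$\|UV^\top-X^*\|^2\le\frac{3r\epsilon_n^2}{\eta^2},\qquad \eta=\min\{\mu-\gamma(1+1/\kappa_0),\ \gamma(1+\kappa_0)-L\}.\tag{3.1}$$

**Remark 3.4.** For every $\tau\le1$, the theorem covers $L/\mu<3/2$ and $2L/5<\gamma<3\mu/5$. Zhang et al. (2018) assume $L/\mu<18/17$, rank $6r$ in Condition 3.1, and $\gamma$ in a subinterval of $[\mu-L/2,\,0.56\mu]$. Their statement is therefore a special case.

For the converse, define
$$\bar\kappa(\tau)=\inf\frac{1-2c^2+(c^2+x)^2-t_*x}{t_*(x-t_*)},\qquad t_*=1+\frac{2(\tau+c)^2}{x},\tag{3.2}$$
where the infimum is over $c\ge0$ and $x>0$ with $x>t_*$.

**Theorem 3.5.** Let $r\ge1$, $\tau\in(0,1]$ and $L/\mu>\bar\kappa(\tau)$. In sufficiently large dimension there is an instance satisfying (2.1) and Conditions 3.1 and 3.2, with $\epsilon_n=0$, for which (1.1) has a non-global local minimum for every $\gamma>0$. Moreover, $\bar\kappa(1)<2.1$, $\bar\kappa(\tau)<3$ for every $\tau$, and
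$$\bar\kappa(\tau)\le3-c_*\tau^{4/3}+O(\tau^2).$$

**Remark 3.6.** Together, the two theorems give the expansion in the abstract. At $\tau=1$ they place the threshold in $[3/2,\,2.1)$, and we do not determine its exact value.

**Remark 3.7.** Lemma 3.4 of Zhang et al. (2018) asserts that the Hessian of the Lagrangian at a local minimum is nonnegative on all linearized feasible directions. This is guaranteed only on the critical cone, and Appendix C gives a counterexample to the stronger assertion. We use only directions tangent to the active constraints, so our proof also establishes their theorem without that lemma.

## 4. Implications for Two Examples

Both corollaries use $\gamma=6(\mu+L)/25$. With $\kappa_0=3/2$, the bound (3.1) then equals $75r\epsilon_n^2/(3\mu-2L)^2$.

### 4.1. Results for Matrix Sensing

Let $\mathcal F_n(X)=\frac12\|\mathcal A(X-X^*)-e\|^2$, where $\mathcal A$ has restricted isometry constant $\delta_{6r}$. Condition 3.1 holds with $\mu=1-\delta_{6r}$ and $L=1+\delta_{6r}$.

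**Corollary 4.1.** If $Z^*$ is feasible and $\delta_{6r}<1/5$, every local minimum satisfies $\|UV^\top-X^*\|^2\le75r\|\mathcal A^*e\|_2^2/(1-5\delta_{6r})^2$.

The ratio $18/17$ corresponds to an isometry constant of $1/35$.

### 4.2. Results for One-Bit Observations

Suppose every entry is observed through an independent sign $y_{jk}$ with $\mathbb P(y_{jk}=1)=1/(1+e^{-X^*_{jk}})$. Let $\mathcal F_n(X)=\sum_{j,k}\log(1+e^{-y_{jk}X_{jk}})$.

**Corollary 4.2.** If $Z^*$ is feasible and $\cosh(\alpha^2)<2$, then with probability at least $1-2e^{-d}$ every local minimum satisfies $\|UV^\top-X^*\|^2\le C_\alpha rd$, where $C_\alpha$ depends only on $\alpha$.

*Proof.* Feasible points have $|X_{jk}|\le\alpha^2$. Outside this interval, extend each summand by its second-order Taylor polynomial at the nearer endpoint. This leaves (1.1) unchanged and gives $L=1/4$ and $L/\mu=(1+\cosh(\alpha^2))/2$. The entries of $\nabla\mathcal F_n(X^*)$ are independent, centered and bounded by one. Hence $\epsilon_n=O(\sqrt d)$ with the stated probability (Vershynin, 2018, Theorem 4.4.5). ∎

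Losses with unobserved entries violate Condition 3.1, and we make no claim about them.

## 5. Conclusions and Future Work

Hard row constraints lower the condition number threshold by an amount that we identified to leading order in $\tau$. It remains open whether $\bar\kappa(\tau)$ is the exact threshold for every $\tau$. Our counterexamples are not quadratic, so the threshold for least squares could be larger.

## A. Technical Lemmas

Throughout Appendices A and B, suppose that a local minimum $Z$ violates (3.1). Put
$$J=\operatorname{diag}(I_{d_1},-I_{d_2}),\qquad B=Z^\top JZ,\qquad G=\nabla\mathcal F_n(UV^\top),$$
$$D=UV^\top-X^*\ne0,\qquad \hat D=ZZ^\top-Z^*Z^{*\top}.$$
For a $d_1\times d_2$ matrix $N$, write $\bar N=\begin{pmatrix}0&N\\N^\top&0\end{pmatrix}$. The upper right block of a symmetric $d\times d$ matrix $T$ satisfies
$$4\|T_{12}\|^2=\|T\|^2-\langle T,JTJ\rangle.\tag{A.1}$$

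### A.1. Optimality Conditions

Fix a subspace of dimension at most $3r$ containing the columns of $U$ and $U^*$. Let $\mathcal P$ project onto the matrices whose columns lie in it. On this linear space, $\mathcal F_n$ is $\mu$-strongly convex and $L$-smooth. By cocoercivity (Nesterov, 2004, Theorem 2.1.12),
$$\Big\|\mathcal P(G-\nabla\mathcal F_n(X^*))-\tfrac{L+\mu}2D\Big\|\le\tfrac{L-\mu}2\|D\|.$$
Let $\mu_0=\gamma(1+1/\kappa_0)$ and $L_0=\gamma(1+\kappa_0)$. Since $\|\mathcal P\nabla\mathcal F_n(X^*)\|\le\sqrt{3r}\,\epsilon_n<\eta\|D\|$, the triangle inequality gives
$$\Big\|\mathcal PG-\tfrac{L_0+\mu_0}2D\Big\|\le\tfrac{L_0-\mu_0}2\|D\|.$$
Scale the objective so that $\mu_0+L_0=4$. With $\delta=(\kappa_0-1)/(\kappa_0+1)$, we obtain
$$L_0=2(1+\delta),\qquad\gamma=1-\delta^2,\qquad 4\langle G,D\rangle\ge\|\mathcal PG\|^2+4\gamma\|D\|^2.\tag{A.2}$$

Call a row of $Z$ *active* if its norm is $\alpha$. Call $\Delta$ *tangent* if each active row of $Z$ is orthogonal to the corresponding row of $\Delta$. Define
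$$\mathcal C_+(\Delta)=\|\Delta Z^\top\|^2+\operatorname{tr}[(Z^\top\Delta)^2],\qquad \mathcal C_-(\Delta)=\langle B,\Delta^\top J\Delta\rangle+\operatorname{tr}[(Z^\top J\Delta)^2].$$
For $T=Z\Delta^\top+\Delta Z^\top$, these equal $\frac12\|T\|^2$ and $\frac12\langle T,JTJ\rangle$. Hence $|\mathcal C_-(\Delta)|\le\mathcal C_+(\Delta)\le2\|\Delta Z^\top\|^2$.

**Lemma A.1.** There is a diagonal $\Lambda\succeq0$, supported on the active rows, such that $S=\bar G+\gamma JZZ^\top J+\Lambda$ satisfies $SZ=0$. Moreover, for every tangent $\Delta$,
$$\langle S\Delta,\Delta\rangle+(1+\delta)\big(\mathcal C_+(\Delta)-\delta\,\mathcal C_-(\Delta)\big)\ge0.\tag{A.3}$$

*Proof.* Replace $\mathcal F_n$ by its quadratic upper bound at $UV^\top$ with curvature $L_0$. Then $Z$ remains a local minimum. The active constraint gradients are nonzero and have disjoint supports, so they are linearly independent. Thus the KKT conditions hold, and the Hessian of the Lagrangian is nonnegative on tangent directions (Nocedal & Wright, 2006, Theorems 12.1 and 12.5). The gradient of the Lagrangian is $SZ$, and its Hessian form is $\langle S\Delta,\Delta\rangle+L_0\|T_{12}\|^2+\gamma\mathcal C_-(\Delta)$. Now apply (A.1). ∎

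### A.2. First-Order Estimates

Since $Z^{*\top}JZ^*=0$, identity (A.1) gives $4\|D\|^2=\|\hat D\|^2-\|B\|^2+2\|Z^\top JZ^*\|^2$. Also $\langle JZZ^\top J,\hat D\rangle=\|B\|^2-\|Z^\top JZ^*\|^2$. Therefore (A.2) yields
$$2\langle S,\hat D\rangle\ge\|\mathcal PG\|^2+\gamma\|\hat D\|^2+\gamma\|B\|^2+2\langle\Lambda,\hat D\rangle.\tag{A.4}$$
The last term is nonnegative by (2.1).

Suppose $Zv=0$ for a unit vector $v$. Then every $bv^\top$ is tangent, and (A.3) gives $S\succeq0$. Hence $\langle S,\hat D\rangle\le0$, contradicting (A.4). So $Z$ has full column rank.

After rotating $Z$ and $Z^*$ on the right, we may write
$$Z=Q\Sigma^{1/2},\qquad Z^*=QC+A,\qquad Q^\top Q=I,\qquad Q^\top A=0,$$
where $\Sigma=\operatorname{diag}(s_1\ge\dots\ge s_r)$ and $A$ has orthogonal columns. Let $\sigma=s_r>0$, and let $v$ be the last basis vector of $\mathbb R^r$. Write the columns of $Z^*$ as $w_j=Qc_j+a_j$, and put
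$$x_j=\|a_j\|^2,\quad p_j=\|c_j\|^2,\quad M=AA^\top,\quad R=\hat D+M,\quad R_0=\Sigma-CC^\top.$$
Then
$$R=QR_0Q^\top-QCA^\top-AC^\top Q^\top,\qquad\|R\|^2=\|R_0\|^2+2\sum_jp_jx_j.$$
Finally, let $E=G+2M_{12}$, and let $\beta^2$ be the sum of its $r$ largest squared singular values. Put
$$f=\|A^\top JA\|,\qquad\zeta=\|Z^\top JA\|,\qquad\ell^2=\langle\Lambda,R\rangle\ge\langle\Lambda,M\rangle.$$

**Lemma A.2.** The following hold.

(a) $\gamma\|R\|^2+\beta^2+f^2+2\gamma\zeta^2+2\ell^2+\gamma\|B\|^2\le\delta^2\|M\|^2$.

(b) $S=\bar E-M+K$, where $K=JMJ+\gamma JZZ^\top J+\Lambda\succeq0$. Moreover, $\|Q^\top\Lambda Q\|_2\le\beta$ and $\gamma\|ZZ^\top JQ\|_2\le2\beta$.

(c) $\|R_0\|^2\ge\sum_j(\sigma-p_j)_+^2$.

*Proof.* (a) Include the top $r$ left singular vectors of $E$ in the subspace defining $\mathcal P$. Then $\|\mathcal PE\|\ge\beta$ and $\mathcal PM_{12}=M_{12}$. Since $SQ=0$,
$$2\langle S,\hat D\rangle=-2\langle S,M\rangle=-4\langle G,M_{12}\rangle-2\gamma\zeta^2-2\langle\Lambda,M\rangle.$$
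Insert this in (A.4). Then use $\|\hat D\|^2=\|R\|^2+\|M\|^2$ and, by (A.1),
$$\|\mathcal PG\|^2+4\langle G,M_{12}\rangle=\|\mathcal PE\|^2-\|M\|^2+f^2.$$

(b) The decomposition follows from $2\overline{M_{12}}=M-JMJ$. Since $SQ=MQ=0$, we have $Q^\top\Lambda Q\preceq Q^\top KQ=-Q^\top\bar EQ\preceq\beta I$. Likewise, $Q^\top JSQ=0$ gives
$$\gamma Q^\top ZZ^\top JQ=-Q^\top J\bar EQ-Q^\top J\Lambda Q.$$
Both terms on the right have spectral norm at most $\beta$.

(c) We have $R_0\succeq\sigma I-CC^\top$, so Weyl's inequality gives $\|R_0\|^2\ge\sum_j(\sigma-\lambda_j(C^\top C))_+^2$. The eigenvalues of $C^\top C$ majorize its diagonal $(p_j)$, and $p\mapsto(\sigma-p)_+^2$ is convex. ∎

By (a) and $D\ne0$, we have $M\ne0$. All the relations above are preserved if $(Z,Z^*,\alpha)$ is scaled by a constant and $(G,\Lambda)$ by its square. We therefore assume
$$\|M\|^2=\sum_jx_j^2=1.$$

### A.3. Construction of Tangent Directions

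Let $q_i^\top$ be the $i$-th row of $Q$. On active rows define
$$\omega_i=\frac{q_{ir}^2}{\|q_i\|^2},\qquad \xi_i=\frac{\sqrt\sigma\,q_{ir}}{\|q_i\|^2}\,\Sigma^{-1/2}q_i,$$
and set both to zero on the other rows. For active $i$, the vector $v-\xi_i$ is orthogonal to the $i$-th row of $Z$. For all $i$,
$$\langle\xi_i,v\rangle=\omega_i,\qquad\|\xi_i\|^2\le\omega_i\le1,\qquad\|Z\xi_i\|^2=\sigma\omega_i,\qquad\|v-\xi_i\|\le1.\tag{A.5}$$
For $b\in\mathbb R^d$, put $h(b)=\sum_ib_i^2\sqrt{\omega_i}$. Also put $H=(\|R_0\|^2+4\sum_jp_jx_j)^{1/2}\le\sqrt2\|R\|$.

**Lemma A.3.** We have $\sum_jh(a_j)\le H$. If $\tau<1$ and $\tau_1^2=\tau^2/(1-\tau^2)$, then
$$\sum_jh(w_j)\le\tau_1^2H,\qquad\sum_jw_j^\top\Lambda w_j\le\tau_1^2\ell^2.$$

*Proof.* On an active row, $R_{ii}=\alpha^2-\|Z^*_{i,*}\|^2+\|A_{i,*}\|^2$. By (2.1), $\|A_{i,*}\|^2\le R_{ii}$ and $\|Z^*_{i,*}\|^2\le\tau_1^2R_{ii}$. This gives the last claim.

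Next, $R_{ii}$ is the inner product of $q_i$ with the $i$-th row of $N=QR_0-2AC^\top$, and $\|N\|=H$. Thus
$$\sum_iR_{ii}\sqrt{\omega_i}\le\sum_i|q_{ir}|\,\|N_{i,*}\|\le H,$$
which gives the other two claims. ∎

**Lemma A.4.** Fix $b\in\mathbb R^d$, and write $h=h(b)$ and $h'=\sum_ib_i^2\omega_i\le h$. Let $\Xi^0$ have rows $b_i\xi_i^\top$. Let $Y=JZ\Omega$ be its orthogonal projection onto $\{JZ\Omega:\Omega^\top=-\Omega\}$, and put $\Xi=\Xi^0-Y$. Then $bv^\top-\Xi$ is tangent, and
$$\|\Xi\|^2+\|Y\|^2=\|\Xi^0\|^2\le h,\qquad\|Y\|^2\le h/2,\qquad\|\Lambda^{1/2}Y\|^2\le\beta h/2,$$
$$\|\Xi^0Z^\top\|^2,\ \|YZ^\top\|^2,\ \|Z^\top J\Xi\|^2\le\sigma h,\qquad\|\Xi Z^\top\|^2+\|Z^\top J\Xi\|^2\le2\sigma h'.$$

*Proof.* Both $bv^\top-\Xi^0$ and $Y$ are tangent. By (A.5), $\|\Xi^0\|^2\le h'$ and $\|\Xi^0Z^\top\|^2=\sigma h'$. The matrix
$$\Gamma=\sigma^{-1/2}Q^\top J\Xi^0\Sigma^{1/2}=\sum_{i\text{ active}}J_{ii}b_iq_{ir}\,q_iq_i^\top/\|q_i\|^2$$
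is symmetric and satisfies $\|\Gamma\|^2\le h'$.

The projection is characterized by the symmetry of $Z^\top J\Xi=\sqrt\sigma\,\Sigma^{1/2}\Gamma\Sigma^{-1/2}-\Sigma\Omega$. With $\rho_{kl}=(s_k-s_l)/(s_k+s_l)$, this gives $\Omega_{kl}=\sqrt{\sigma/(s_ks_l)}\,\rho_{kl}\Gamma_{kl}$. Consequently,
$$\|Y\|^2=\sum_{k,l}\frac{\sigma(s_k-s_l)^2}{2s_ks_l(s_k+s_l)}\Gamma_{kl}^2\le\frac{h'}2,$$
$$\|YZ^\top\|^2=\sigma\sum_{k,l}\rho_{kl}^2\Gamma_{kl}^2,\qquad\|Z^\top J\Xi\|^2=\sigma\sum_{k,l}(1-\rho_{kl}^2)\Gamma_{kl}^2.$$
Moreover, $\langle\Xi^0Z^\top,YZ^\top\rangle=\sqrt\sigma\langle\Gamma,\Sigma^{1/2}\Omega\Sigma^{1/2}\rangle=0$, so $\|\Xi Z^\top\|^2=\sigma h'+\|YZ^\top\|^2$. Finally, $\|\Lambda^{1/2}Y\|^2=\|\Lambda^{1/2}Z\Omega\|^2\le\beta\|Y\|^2$ by Lemma A.2(b). ∎

## B. Proof of Theorem 3.3

### B.1. The Case $\kappa_0=3/2$

Here $\delta=0.2$ and $\gamma=0.96$. Lemma A.2(a) gives $\|R\|<0.2042$, so $H<1$.

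Let $m=\sigma\sum_jx_j\ge\sigma$ and $s=\sum_jp_jx_j\le\|R\|^2/2$. Since $\sigma\le(\sigma-p_j)_++p_j$, Lemma A.2(c) gives $m\le\|R_0\|+s$. Hence
$$H^2+m^2\le2\|R\|^2+s(2\|R_0\|+s)\le2.22\|R\|^2.$$
Lemma A.2(a) now implies
$$0.43(H^2+m^2)+\beta^2+f^2+2\ell^2+1.92\zeta^2\le0.04.\tag{B.1}$$

Apply Lemma A.4 with $b=a_j$. Put $\Delta_j^0=a_jv^\top-\Xi_j^0$ and $\Delta_j=\Delta_j^0+Y_j$, and let $S_0=\bar G+\Lambda=\bar E-M+JMJ+\Lambda$. Summing (A.3) over $j$ and using $|\mathcal C_-|\le\mathcal C_+$ gives $0\le I_1+I_2+I_3$, where
$$I_1=\sum_j\langle S_0\Delta_j^0,\Delta_j^0\rangle,\qquad I_2=\sum_j\langle S_0Y_j,2\Delta_j^0+Y_j\rangle,$$
$$I_3=\sum_j\big(\gamma\|Z^\top J\Delta_j\|^2+1.44\,\mathcal C_+(\Delta_j)\big).$$

**Bounding $I_1$.** The matrices $A^\top\Delta_j^0$ are the slices of the tensor $\sum_iA_{i,*}\otimes A_{i,*}\otimes(v-\xi_i)$. Its $v$ part has norm $\|A^\top A\|=1$, and its $\xi$ part has norm at most $H$ by Lemma A.3. The same argument applies with the signs $J_{ii}$ inserted. Thus
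$$\sum_j\|A^\top\Delta_j^0\|^2\ge(1-H)^2,\qquad\sum_j\|A^\top J\Delta_j^0\|^2\le(f+H)^2.$$
By (A.5), the contribution of $\Lambda$ is at most $\langle\Lambda,M\rangle\le\ell^2$.

For $\bar E$, let $\omega=\operatorname{diag}(\omega_i)$. Separating the last column of each $\Delta_j^0$ gives
$$\sum_j\Delta_j^0\Delta_j^{0\top}=(I-\omega)M(I-\omega)+N',\qquad N'\succeq0.$$
The first summand is positive semidefinite, with rank at most $r$ and Frobenius norm at most one. The positive eigenvalues of $\bar E$ are the nonzero singular values of $E$, so this summand contributes at most $\beta$. Also $\operatorname{tr}N'\le\sum_i\|A_{i,*}\|^2\omega_i(1-\omega_i)\le0.4H$. Therefore
$$I_1\le-1+2H+\beta+0.4\beta H+f^2+2fH+\ell^2.$$

**Bounding $I_2$.** The identities $\bar GJ=-J\bar G$ and $SZ=0$ give $S_0JZ=2\Lambda JZ+\gamma ZB$. Hence $S_0Y_j=(2\Lambda+\gamma ZZ^\top)Y_j$. By Lemma A.4, the term $2\Lambda$ contributes at most $2\sqrt2\,\ell\sqrt{\beta H}+\beta H$.

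Since $Z^\top a_j=0$, Lemma A.2(b) bounds the other contribution, for each $j$, by
$$2\beta\|Y_j\|\,\|Y_j-2\Xi_j^0\|\le2\beta\|Y_j\|\sqrt{4h(a_j)-3\|Y_j\|^2}\le\sqrt5\,\beta h(a_j).$$
The last step uses $\|Y_j\|^2\le h(a_j)/2$. Thus
$$I_2\le2\sqrt2\,\ell\sqrt{\beta H}+3.24\beta H.$$

**Bounding $I_3$.** We omit the index $j$. We have $Z^\top a=0$ and $\langle a,\Xi^0v\rangle=h'$. Also $\sigma|\langle a,Yv\rangle|\le\sqrt\sigma\,\|Z^\top Ja\|\,\|Y\|$, because $\sqrt\sigma\|\Omega\|\le\|Y\|$. Lemma A.4 gives
$$\begin{aligned}\mathcal C_+(\Delta)&\le\sigma x-2\sigma\langle a,\Xi v\rangle+2\|\Xi Z^\top\|^2\\&\le\sigma x+2\sigma h+\sqrt{2\sigma h}\,\|Z^\top Ja\|-2\|Z^\top J\Xi\|^2.\end{aligned}$$
Moreover, $\|Z^\top J\Delta\|^2\le2\|Z^\top Ja\|^2+2\|Z^\top J\Xi\|^2$. Summing and using $\sigma\le m$, we obtain
$$I_3\le1.92\zeta^2+1.44\big(m+2mH+\zeta\sqrt{2mH}\big).$$

**Combining the bounds.** We have shown that $1\le2H+1.44m+\beta+\Theta$, where
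$$\Theta=(f^2+2fH)+(\ell^2+2\ell\sqrt{2\beta H})+(1.92\zeta^2+1.44\zeta\sqrt{2mH})+3.64\beta H+2.88mH.$$
By the AM–GM inequality and (B.1),
$$\begin{aligned}\Theta&\le5f^2+10\ell^2+9.6\zeta^2+0.25H^2+4\beta H+3.02mH\\&\le5(f^2+2\ell^2+1.92\zeta^2+\beta^2)+2.15m^2+2.12H^2\le0.2.\end{aligned}$$
By Cauchy–Schwarz and (B.1),
$$2H+1.44m+\beta\le0.2\sqrt{(4+1.44^2)/0.43+1}<0.78.$$
Hence $1<0.98$, a contradiction.

### B.2. A Scalar Inequality

For $\sigma>0$ and $x,p\ge0$, let
$$\varrho=(\sigma-p)_+^2+2px,\qquad T=x^2-\tfrac32\sigma(x+2p).$$
Call $(x,p)$ *deficient* if $\varrho<\frac38x^2$. Put $\theta=\min\{1/2,\,2T/x^2\}$ for a deficient pair, and $\theta=0$ otherwise. Define
$$\phi=\tfrac34\varrho-\tfrac14(1+\theta^2)x^2+\theta T.$$

**Lemma B.1.** We always have $\phi\ge0$. If the pair is not deficient, then $\varrho+x^2=O(\phi)$. If it is deficient, then $\theta>0$, $\max\{\sigma,p\}\le x$, and
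$$|x-2\sigma|+p+(\tfrac12-\theta)x=O(\sqrt\phi),\qquad\sigma p\le\sigma\sqrt{16\phi/45}+O(\phi).$$

*Proof.* If the pair is not deficient, then $\phi\ge\varrho/12\ge x^2/32$. Now suppose it is deficient, and take $\sigma=1$ by homogeneity. The bounds $\varrho\ge\min\{x,1\}^2$ and $\varrho\ge2px$ give $x>3/2$ and $p<3x/16$. If $T\le0$, then $2p\ge x-3/2$, so
$$\varrho\ge1+2p(x-1)\ge\tfrac38x^2+\tfrac58(x-2)^2,$$
contradicting deficiency. Hence $\theta>0$. Put $u=x-2$.

If $xu\ge4p$, then $\theta=1/2$ and $p\le\min\{xu/4,\,3x/16\}\le u$. In this case
$$\tfrac43\phi\ge u^2/4+2pu\ge p^2(8x+4)/x^2.$$
If $xu<4p$, then $x<11/4$, $p<1$ and $\frac12-\theta=3(4p-xu)/(2x^2)$. Expanding gives
$$\tfrac43\phi=\big(u+p(x-3)/x\big)^2+p^2(6x+3)/x^2.$$
The first estimate follows in both cases. Both cases also give
$$p\le\sqrt{4\phi/3}\,\frac{x}{\sqrt{6x+3}}\le\sqrt{4\phi/3}\,\Big(\frac2{\sqrt{15}}+|u|\Big),$$
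which proves the second. ∎

### B.3. The Case $\kappa_0>3/2$

Write $\delta=\frac12-t$, where $0<t<0.3$. We show that, for $\tau$ below an absolute constant $\tau_0\le1/2$,
$$8t\le c_*\tau^{4/3}+C_1\tau^{5/3},\tag{B.2}$$
where $C_1$ and $\tau_0$ do not depend on $C_0$.

This suffices. Choose $C_0>C_1$ with $C_0\tau_0^{5/3}\ge3/2$. Then $\kappa_0>3/2$ forces $\tau<\tau_0$. Since $\kappa_0=3-8t/(1+2t)\ge3-8t$, inequality (B.2) contradicts the definition of $\kappa_0$.

Let $\varrho_j,T_j,\theta_j,\phi_j$ correspond to $(x_j,p_j)$, and let $I$ index the deficient pairs. Lemma A.2 gives $\sum_j\varrho_j\le\|R\|^2\le1/3<3/8$. Hence $I\ne\emptyset$ and $\sigma\le1$. With $k_j=a_j^\top Ka_j$, Lemma A.2(a) also gives
$$\tfrac34\|R\|^2+\beta^2+\sum_jk_j+\gamma\|B\|^2+(t-t^2)(1+\|R\|^2)\le\tfrac14.\tag{B.3}$$

For $j\in I$, apply Lemma A.4 with $b=w_j$. Put $h_j=h(w_j)$ and $n_j=\|K^{1/2}\Xi_j\|^2$. That lemma gives $n_j\le(1+\sigma+\beta)h_j+2w_j^\top\Lambda w_j$. By Lemma A.3,
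$$\sum_Ih_j\le\tau_1^2H,\qquad\sum_I(h_j+n_j)=O(\tau^2).\tag{B.4}$$
Let $\chi=\|Q^\top JQ\|_2\le1$. Since $B=\Sigma^{1/2}Q^\top JQ\Sigma^{1/2}$, we have $\sigma\chi\le\|B\|$.

**Step 1: One test direction.** Fix $j\in I$, omit the index, and take $\Delta=wv^\top-\Xi$. Let $E_+$ be the positive part of $\bar E$. Because $SQ=0$, we may replace $w$ by $a$ in $\langle S\Delta,\Delta\rangle$. Then $S\preceq E_+-M+K$ and $Ma=xa$ give
$$\langle S\Delta,\Delta\rangle\le a^\top E_+a-x^2-2\langle E_+a-xa,\Xi v\rangle+\beta h+(\sqrt k+\sqrt n)^2.$$

The two terms of $\mathcal C_+(\Delta)$ satisfy
$$\|\Delta Z^\top\|^2\le\sigma(x+p)-2\sigma\langle a,\Xi v\rangle+2\sigma\sqrt{ph}+2\sigma h,$$
$$\operatorname{tr}[(Z^\top\Delta)^2]\le\|Q^\top\Delta Z^\top\|^2\le\sigma\big(\sqrt p+(1+\chi)\sqrt h\big)^2.$$
The last step uses $\|Q^\top YZ^\top\|\le\chi\|YZ^\top\|$.

For $\mathcal C_-$, put $y=Zv$. Since $w^\top Jw=0$, we have $\mathcal C_-(wv^\top)=(y^\top Jw)^2\ge0$. Thus
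$$-\mathcal C_-(\Delta)\le4\sigma h+2|w^\top J\Xi Z^\top Jy|+2|y^\top J\Xi Z^\top Jw|.$$
By (A.5), $\|w^\top J\Xi^0Z^\top\|\le\sqrt\sigma\,h$. Also $\|w^\top JYZ^\top\|=\|w^\top Z\Omega Z^\top\|\le\sqrt{p\sigma h}$ and $\|Q^\top Jy\|\le\chi\sqrt\sigma$. Hence
$$|w^\top J\Xi Z^\top Jy|\le\sigma h+\chi\sigma\sqrt{ph}.$$
Splitting $w=a+Qc$ and using $\gamma\|Z^\top Ja\|^2\le k$ gives
$$|y^\top J\Xi Z^\top Jw|\le\sqrt{\sigma hk/\gamma}+\chi\sigma\sqrt{2ph}.$$

In (A.3), the two inner products with $\Xi v$ combine to
$$-2\big\langle E_+a-xa+(1+\delta)\sigma a,\ \Xi v\big\rangle.$$
Put $\hat a=a/\sqrt x$ and $g=E_+\hat a-\frac12\theta x\hat a$. Lemma B.1 gives $|\frac12\theta x-x+\frac32\sigma|=O(\sqrt\phi)$. Since $\sigma\le x\le1$, the combined term is $O(\sqrt h\,(\|g\|+\sqrt\phi+tx))$. Therefore (A.3) yields
$$a_j^\top E_+a_j\ge T_j+t\sigma x_j-k_j-6\sigma\sqrt{p_jh_j}-O(e_j),\tag{B.5}$$
where
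$$e_j=\sqrt{h_j}\,(\|g_j\|+\sqrt{\phi_j}+tx_j)+\chi\sigma\sqrt{p_jh_j}+\sqrt{k_j(h_j+n_j)}+h_j+n_j.$$

**Step 2: Summation.** The vectors $\hat a_j$, $j\in I$, are orthonormal. Ky Fan's inequality gives
$$\beta^2\ge\sum_I\|E_+\hat a_j\|^2=\sum_I\big(\|g_j\|^2+\theta_ja_j^\top E_+a_j-\tfrac14\theta_j^2x_j^2\big).\tag{B.6}$$
Define the following sum of nonnegative terms:
$$\Phi=\tfrac34\Big(\|R\|^2-\sum_j\varrho_j\Big)+\sum_j\phi_j+\sum_I\|g_j\|^2+\tfrac12\sum_jk_j+\gamma\|B\|^2.$$
Let $P=\sigma\sum_Ip_j$. By Lemma B.1, $P\le\sum_Ix_jp_j=O(\sqrt\Phi)$. Cauchy–Schwarz, (B.4) and $\chi^2\sigma\le\|B\|$ give
$$\sigma\sum_I\sqrt{p_jh_j}\le\tau_1\sqrt{\sigma PH},\qquad\sum_Ie_j=O(\tau\sqrt\Phi+\tau t+\tau^2).$$
Insert (B.5) and (B.6) in (B.3), and use $0\le\theta_j\le1/2$. We obtain
$$\Phi+(t-t^2)(1+\|R\|^2)+t\sigma\sum_I\theta_jx_j\le3\tau_1\sqrt{\sigma PH}+O(\tau\sqrt\Phi+\tau t+\tau^2).\tag{B.7}$$

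**Step 3: The leading constant.** For small enough $\tau_0$, the left side absorbs the term $O(\tau t)$. Then $\Phi+t=O(\tau\Phi^{1/4}+\tau\sqrt\Phi+\tau^2)$, so
$$\Phi+t=O(\tau^{4/3}).$$

By Lemma B.1, for $j\in I$ each of $\sigma^2$, $\varrho_j$ and $\sigma\theta_jx_j$ equals $x_j^2/4+O(x_j\sqrt{\phi_j})$. The indices outside $I$ contribute $O(\Phi)$ to $\sum_j(x_j^2+\varrho_j)$. Also $H^2-\|R\|^2=2\sum_jp_jx_j=O(\sqrt\Phi)$. Hence each of
$$|I|\sigma^2,\qquad\|R\|^2,\qquad H^2,\qquad\sigma\sum_I\theta_jx_j$$
equals $\frac14+O(\tau^{2/3})$.

Write $\Phi=\frac{45}{64}z^4$ with $z\ge0$. The last estimate of Lemma B.1 gives
$$P\le\sigma\sqrt{|I|}\sqrt{16\Phi/45}+O(\Phi)\le z^2/4+O(\tau^{4/3}).$$
Since $\sigma\le\sigma\sqrt{|I|}$, it follows that $\sigma PH\le z^2/16+O(\tau^{4/3})$. Thus (B.7) becomes
$$\tfrac{45}{64}z^4+\tfrac32t\le\tfrac34\tau z+O(\tau^{5/3}).$$
Equivalently, $8t\le4\tau z-\frac{15}4z^4+O(\tau^{5/3})$. The maximum of $4\tau z-\frac{15}4z^4$ is $c_*\tau^{4/3}$, attained at $z^3=4\tau/15$. This proves (B.2) and completes the proof. ∎

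## C. Proof of Theorem 3.5

**The factors.** Choose $(c,x)$ for which the ratio in (3.2) is below $L/\mu$. Define $\varphi\in(0,\pi/2)$ by $\tan\varphi=(\tau+c)/\sqrt x$.

Take $d_1=d_2=1+rN$, and let $e_1$ be the first basis vector. Let $u_1,\dots,u_r$ be the normalized indicators of disjoint blocks of $N$ other coordinates. Put
$$q=\cos\varphi\,e_1+\sin\varphi\,u_1,\qquad\nu=-\sin\varphi\,e_1+\cos\varphi\,u_1,\qquad W=[u_2,\dots,u_r],$$
$$U=V=[q,\ \sqrt{t_*}\,W],\qquad U^*=V^*=[cq+\sqrt x\,\nu,\ \sqrt{t_*}\,W],\qquad\alpha=\cos\varphi.$$
The first rows of $U$ and $U^*$ have norms $\alpha$ and $\tau\alpha$. For large $N$, all other rows have norm below $\tau\alpha$, so (2.1) holds. The error $D=UV^\top-X^*$ satisfies
$$\|D\|^2=1-2c^2+(c^2+x)^2,\qquad\nu^\top D\nu=-x.$$

**The loss.** Let $G=-L(t\nu\nu^\top+\lambda e_1e_1^\top)$. At $(t,\lambda)=(t_*,0)$, our choice of $(c,x)$ is equivalent to
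$$\langle G-\mu D,\ G-LD\rangle<0.\tag{C.1}$$
By continuity, fix $t\in(1,t_*)$ and $\lambda>0$ satisfying (C.1).

We realize $G$ as a gradient by an explicit two-point interpolation (compare Taylor et al., 2017). Let $X_0=UV^\top-(G-\mu D)/(L-\mu)$, let $[X^*,X_0]$ denote the line segment, and define
$$\mathcal F_n(X)=\frac\mu2\|X-X^*\|^2+\frac{L-\mu}2\operatorname{dist}^2(X,[X^*,X_0]).$$
Half the squared distance to a closed convex set is convex and $1$-smooth. Thus $\mathcal F_n$ is globally $\mu$-strongly convex and $L$-smooth, and its unique minimizer is $X^*$. By (C.1), all points near $UV^\top$ project onto the endpoint $X_0$. So $\nabla\mathcal F_n(UV^\top)=G$, and the Hessian equals $L$ times the identity nearby.

**Local minimality.** Since $\nu^\top U=0$, the KKT conditions hold, with $\Lambda$ equal to $L\lambda>0$ on both active rows. The critical cone is therefore the tangent space. Put $\dot X=\Delta_UV^\top+U\Delta_V^\top$ and $\dot B=Z^\top J\Delta+\Delta^\top JZ$. The Hessian form of the Lagrangian is
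$$\mathcal Q(\Delta)=L\|\dot X\|^2-2Lt\langle\Delta_U^\top\nu,\Delta_V^\top\nu\rangle+L\lambda\|(\Delta_U-\Delta_V)^\top e_1\|^2+\tfrac\gamma2\|\dot B\|^2.$$

For tangent $\Delta$, the first columns $a,a'$ of $\Delta_U,\Delta_V$ are orthogonal to $e_1$. Let $s=\langle a,u_1\rangle$, $s'=\langle a',u_1\rangle$ and $\Pi=I-WW^\top$. Since $t_*\cos^2\varphi=1+\sin^2\varphi$,
$$\|\Pi\dot X\Pi\|^2\ge s^2+s'^2+2ss'\sin^2\varphi\ge2t_*\langle a,\nu\rangle\langle a',\nu\rangle.$$
For $k\ge2$, we have $\nu^\top\dot Xu_k=\sqrt{t_*}(\Delta_U^\top\nu)_k$ and $u_k^\top\dot X\nu=\sqrt{t_*}(\Delta_V^\top\nu)_k$. Adding these orthogonal components gives $\|\dot X\|^2\ge2t_*\langle\Delta_U^\top\nu,\Delta_V^\top\nu\rangle$. Hence
$$\mathcal Q(\Delta)\ge L(1-t/t_*)\|\dot X\|^2+\tfrac\gamma2\|\dot B\|^2.$$

Suppose the right side vanishes. Then $\dot X=0$ gives $\Delta_U=U\Omega$ and $\Delta_V=-V\Omega^\top$ for some $\Omega$, and $\dot B=0$ forces $\Omega$ to be skew. Thus $\Delta=Z\Omega$, which is zero if $Z^\top\Delta$ is symmetric.

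So $\mathcal Q$ is positive definite on the critical cone of the problem restricted to the slice $\{Z':Z^\top Z'\text{ is symmetric}\}$. By the second-order sufficient condition (Nocedal & Wright, 2006, Theorem 12.6), $Z$ is a local minimum on that slice. A Procrustes rotation moves any $Z'$ into the slice without increasing its distance to $Z$, and it preserves feasibility and the objective. Therefore $Z$ is a local minimum of (1.1). It is not global, because $\mathcal G(Z)>0=\mathcal G(Z^*)$.

The direction $\Delta_U=\Delta_V=[\nu,0]$ points strictly into the feasible set, yet $\mathcal Q(\Delta)=2L(1-t)<0$. This justifies Remark 3.7.

**The bounds on $\bar\kappa$.** For $\tau=1$, take $c=0.2$ and $x=2.88$. Then $t_*=2$, and the ratio in (3.2) is $3.6864/1.76<2.1$.

For any $\tau$, take $c=0$ and $x=1+\sqrt{1+4\tau^2}$. Then $x=2t_*$, and the ratio is $2+t_*^{-2}<3$.

For small $\tau$, take $c=(4\tau/15)^{1/3}$ and $x=2+c^2/2$. Then $t_*=1+c^2-c^4/4+2\tau c+O(\tau^2)$, and the ratio equals
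$$3+\frac{\|D\|^2-4t_*x+3t_*^2}{t_*(x-t_*)}=3+\frac{\frac{15}4c^4-4\tau c+O(\tau^2)}{1+O(c^2)}=3-c_*\tau^{4/3}+O(\tau^2).\qquad∎$$
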